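\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\IR}{{\mathbb{R}}}
\newcommand{\IN}{{\mathbb{N}}}
\newcommand{\IB}{{\mathbb{B}}}
\newcommand{\dd}{{\rm d}}

\numberwithin{equation}{section}

\title[Inexact descent on Riemannian manifolds: a short proof]{A short convergence proof for the inexact descent algorithm for multiobjective optimization on general Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the local and global convergence theorems of X.~M. Wang, J.~H. Wang and C. Li for the inexact multiobjective descent algorithm on complete Riemannian manifolds. Under local quasi-convexity, and likewise under a local Kurdyka--{\L}ojasiewicz-like condition, cutting off the distance to a cluster point produces a Lyapunov function that is non-increasing at every step, wherever the iterate lies. Convergence then reduces to that of monotone real sequences. No curvature bound, comparison theorem, quasi-Fej\'er lemma or induction confining the iterates to a ball is needed. The proof also dispenses with the criticality and optimality assumptions on the cluster point, and its constants for linear convergence are at least as good as the original ones.
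\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a connected, complete, finite-dimensional Riemannian manifold, and let $F=(f_1,\dots,f_n):M\to\IR^n$ be continuously differentiable. We consider the multiobjective problem
\begin{equation}\label{MP}
\min_{p\in M}F(p),
\end{equation}
where $\IR^n$ is ordered componentwise and optimality is understood in the sense of Pareto.

The steepest descent algorithm for \eqref{MP} in Euclidean space is due to Fliege and Svaiter \cite{FS}; see \cite{GS} for the inexact directions used below. Its exact and inexact versions were carried over to manifolds in \cite{BFO,BCS}, where convergence of the whole sequence was obtained for quasi-convex $F$ on manifolds of nonnegative curvature. Manifolds with curvature bounded from below were treated in \cite{FLP}. For $n=1$, Li, Wang, Wang and Yao \cite{LWWY} replaced these global assumptions by assumptions near a cluster point.

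Wang, Wang and Li \cite{WWL} did the same for all $n$, with inexact directions and general step sizes. Their main theorem \cite[Theorem 5.1]{WWL} concerns a generated sequence $\{p_k\}$ with a cluster point $\bar p$. It asserts convergence to $\bar p$ under the first of the following assumptions, and linear convergence under the second.
\begin{itemize}
\item[{\bf (H1)}] $F$ is quasi-convex around $\bar p$, and $\bar p$ is Pareto critical.
\item[{\bf (H2)}] The Kurdyka--{\L}ojasiewicz-like condition \eqref{KL} holds near $\bar p$, this point is a weak Pareto optimum, and the step sizes are bounded away from zero.
\end{itemize}
The only proof we know is the original one. For (H1) it follows \cite{LWWY}. One bounds the curvature on a convex ball and derives a distance estimate from the hinge comparison theorem. One then shows that the directions are short near a critical point, proves by induction that the iterates and the geodesics between them stay in the ball, and concludes by quasi-Fej\'er convergence. For (H2) a second induction confines the iterates.

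The purpose of this paper is to prove the same theorem without these steps. The inductions are there because the one-step estimates hold only near $\bar p$. We replace the distance to $\bar p$ by a function that is constant, and maximal, outside a small ball. The one-step estimates then hold everywhere.

In the quasi-convex case, we show that, for suitable $r,c>0$, the function
\[
1-\bigl(1-\dd^2(\cdot,\bar p)/r^2\bigr)_+^3+c\,f_1
\]
is non-increasing along the whole sequence (Lemma \ref{key1}). The cut-off term has a bounded Hessian on all of $M$, so Taylor's formula applies to steps of any length and takes the place of comparison geometry.

In the Kurdyka--{\L}ojasiewicz case, the same is true of
\[
\min\{\dd(\cdot,\bar p),r\}+C\sqrt{\varphi},
\]
where $\varphi$ is the merit function \eqref{phi} (Lemma \ref{key2}). In both cases the last summand is also non-increasing, so the cut-off term converges. Its limit is $0$ because $\bar p$ is a cluster point, and hence $p_k\to\bar p$. The same two lemmas give the local results \cite[Theorems 3.5 and 4.1]{WWL}.

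The one-step estimates themselves rest on known ideas. In the Euclidean analyses \cite{BGIS,KM}, a gradient step increases the squared distance to a better point by at most the squared step length. Taylor expansion along geodesics with a Hessian bound is a common tool; see, e.g., \cite{Bon}. Bounding a step by the decrease of $\sqrt\varphi$ is {\L}ojasiewicz's argument, in the discrete form of \cite{AMA}; see \cite{ABS,BCO,RB} for the capture theorems built on it. The contraction of $\varphi$ is Polyak's argument, given for several objectives in \cite[Theorem 5.4]{TFY} and in \cite{WWL}. Our contribution is to combine these estimates with cut-off functions, a standard device of analysis, so that no capture argument is needed.

Section 2 fixes the notation and states the algorithm. Sections 3 and 4 each contain one of the two lemmas and the corresponding local theorem. The global theorem is proved in Section 5.

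\section{Preliminaries and the algorithm}

\subsection{Notation on Riemannian manifolds}

We write $\dd$ for the Riemannian distance, $\IB(p,r)$ for the closed ball, $\nabla f$ for the gradient, and $s_+:=\max\{s,0\}$. By completeness, closed balls are compact and $\exp$ is a smooth map on the whole tangent bundle $TM$. Clearly $\dd(p,\exp_pw)\le\|w\|$.

We use one further geometric fact, which is the Gauss lemma in a normal ball; see \cite[Chapter 3]{dC}. Given $\bar p\in M$, for all small $r>0$ the function $u:=\dd^2(\cdot,\bar p)=\|\exp_{\bar p}^{-1}(\cdot)\|^2$ is smooth on a neighborhood of $\IB(\bar p,r)$, and
\begin{equation}\label{gauss}
\nabla u(p)=-2\gamma'(0)\quad\mbox{for each }p\in\IB(\bar p,r),
\end{equation}
where $\gamma:[0,1]\to\IB(\bar p,r)$ is the minimal geodesic from $p$ to $\bar p$.

\subsection{Quasi-convexity}

Put $I:=\{1,\dots,n\}$. For $x,y\in\IR^n$, the relation $x\preceq y$ (resp.\ $x\prec y$) means that $x_i\le y_i$ (resp.\ $x_i<y_i$) for all $i\in I$. Maxima of vectors are taken componentwise.

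\begin{definition}\label{qc}
$F$ is \emph{quasi-convex around} $\bar p$ if $\bar p$ has an open neighborhood $U$ such that every geodesic $\gamma:[0,1]\to U$ satisfies
\[
F(\gamma(s))\preceq\max\{F(\gamma(0)),F(\gamma(1))\}\quad\mbox{for each }s\in[0,1].
\]
\end{definition}

The definition in \cite{WWL} asks for this on a closed ball about $\bar p$, whose interior can serve as $U$. Note that $F$ is quasi-convex around every point of $U$.

\subsection{Multiobjective optimization}

For $v\in T_pM$, set $JF(p)(v):=(\langle\nabla f_i(p),v\rangle)_{i\in I}$. A point $p$ is a \emph{weak Pareto optimum} if no $q\in M$ satisfies $F(q)\prec F(p)$. It is \emph{Pareto critical} if no $v\in T_pM$ satisfies $JF(p)(v)\prec0$. The strongly convex function
\[
\psi_p(v):=\max_{i\in I}\langle\nabla f_i(p),v\rangle+\tfrac12\|v\|^2,\qquad v\in T_pM,
\]
has a unique minimizer $v(p)$, the \emph{steepest descent direction}. Let $\psi_p^*$ be its minimum value. The quadratic function $s\mapsto\psi_p(sv(p))$, $s>0$, has derivative zero at $s=1$. Hence $\max_i\langle\nabla f_i(p),v(p)\rangle=-\|v(p)\|^2$, that is,
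\begin{equation}\label{value}
\psi_p^*=-\tfrac12\|v(p)\|^2.
\end{equation}
If $JF(p)(v)\prec0$, then $\psi_p(sv)<0$ for small $s>0$; conversely, $\psi_p(v)<0$ implies $JF(p)(v)\prec0$. Thus $p$ is Pareto critical exactly when $\psi_p^*=0$. For $\sigma\in[0,1)$, the \emph{$\sigma$-approximate steepest descent directions} form the set
\[
D_\sigma(p):=\{v\in T_pM:\psi_p(v)\le(1-\sigma)\psi_p^*\}.
\]

\subsection{Inexact descent with general step sizes}

\begin{algorithm}\label{DA}
Fix $p_0\in M$, $\sigma\in[0,1)$, $\beta\in(0,1)$ and $R\ge1$. For $k=0,1,\dots$, do the following.

\noindent\textbf{Step 1.} Choose $v_k\in D_\sigma(p_k)$.

\noindent\textbf{Step 2.} Choose $t_k\in(0,R]$ such that $t=t_k$ satisfies
\begin{equation}\label{test}
F(\exp_{p_k}(tv_k))\preceq F(p_k)+\beta t\,JF(p_k)(v_k).
\end{equation}

\noindent\textbf{Step 3.} Put $p_{k+1}:=\exp_{p_k}(t_kv_k)$.
\end{algorithm}

If $p_k$ is not Pareto critical, then $JF(p_k)(v_k)\prec0$, so \eqref{test} holds for all small $t>0$. If $p_k$ is Pareto critical, then $D_\sigma(p_k)=\{0\}$, every $t$ is accepted, and the sequence is constant from then on. This replaces the stopping test of \cite{WWL}. For the \emph{Armijo step sizes} with parameter $\nu\in(0,1)$, one takes as $t_k$ the largest of $1,\nu,\nu^2,\dots$ that satisfies \eqref{test}.

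We shall repeatedly use the following evident fact about a continuous function $g:M\to\IR$ and a cluster point $\bar p$ of $\{p_k\}$:
\begin{equation}\label{mono}
\{g(p_k)\}\mbox{ is non-increasing}\quad\Longrightarrow\quad g(p_k)\downarrow g(\bar p).
\end{equation}

Assertion (ii) of the next proposition is the known partial convergence property \cite{FS,BCS,WWL}. It is needed only for Theorem \ref{local1}(ii), and we include a proof for completeness.

\begin{proposition}\label{basic}
Let $\{p_k\}$ be generated by Algorithm {\rm\ref{DA}}.

{\rm (i)} For all $i\in I$ and $k\in\IN$,
\begin{equation}\label{descent}
f_i(p_k)-f_i(p_{k+1})\ge\Delta_k:=\frac{\beta t_k}{2}\Bigl(\|v_k\|^2+(1-\sigma)\|v(p_k)\|^2\Bigr).
\end{equation}

{\rm (ii)} If $\inf_kt_k>0$, or if the Armijo step sizes are used, then every cluster point $\bar p$ of $\{p_k\}$ is Pareto critical.
\end{proposition}

\begin{proof}
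(i). By \eqref{value} and the definition of $D_\sigma(p_k)$,
\[
\langle\nabla f_i(p_k),v_k\rangle\le-\tfrac12\|v_k\|^2-\tfrac12(1-\sigma)\|v(p_k)\|^2.
\]
Substituting this into \eqref{test} gives \eqref{descent}.

(ii). The last display gives $\|v_k\|\le2\|\nabla f_1(p_k)\|$, so a subsequence of $(p_k,v_k)$ converges in $TM$ to some $(\bar p,\bar v)$. Suppose that $\bar p$ is not Pareto critical. Take a continuous vector field $V$ with $V(\bar p)=v(\bar p)$. Passing to the limit in $\psi_{p_k}(v_k)\le(1-\sigma)\psi_{p_k}(V(p_k))$ gives $\psi_{\bar p}(\bar v)<0$. Hence $\bar v\ne0$ and $JF(\bar p)(\bar v)\prec0$, so some $\tau=\nu^j$ satisfies
\[
F(\exp_{\bar p}(\tau\bar v))\prec F(\bar p)+\beta\tau\,JF(\bar p)(\bar v).
\]
By continuity, $t=\tau$ satisfies \eqref{test} for all large $k$ in the subsequence, and for these $k$ the Armijo step size is at least $\tau$. Under either assumption on the step sizes, $\Delta_k$ therefore does not tend to $0$. But $\Delta_k\le f_1(p_k)-f_1(p_{k+1})\to0$ by \eqref{mono}, a contradiction.
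\end{proof}

\section{Local convergence under local quasi-convexity}

Throughout this section, the directions are assumed to satisfy:
\begin{itemize}
\item[{\bf (A)}] For each $k$, $v_k=-\sum_{i\in I}\lambda_i^k\nabla f_i(p_k)$ for some numbers $\lambda_i^k\ge0$.
\end{itemize}
This is implied by the standing assumption (A$_{sc}$) of \cite{WWL}, which also requires $\sum_i\lambda_i^k=1$.

Let $F$ be quasi-convex around $\bar p$, with $U$ as in Definition \ref{qc}. Fix $r>0$ so small that $\IB(\bar p,r)\subset U$, that $u=\dd^2(\cdot,\bar p)$ is smooth near this ball, and that \eqref{gauss} holds. Define
\[
h:=\chi(u/r^2),\qquad\mbox{where }\chi(s):=1-(1-s)_+^3.
\]
The function $\chi$ is $C^2$, non-decreasing, and equal to $1$ on $[1,+\infty)$. Hence $h$ is $C^2$ on $M$ and equals $1$ outside $\IB(\bar p,r)$. Moreover,
\begin{equation}\label{hlow}
h(\bar p)=0\quad\mbox{and}\quad h\ge\min\{\dd^2(\cdot,\bar p)/r^2,\,1\}.
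\end{equation}

\begin{lemma}\label{key1}
There exists $c>0$ such that $\{h(p_k)+cf_1(p_k)\}$ is non-increasing for every sequence generated by Algorithm {\rm\ref{DA}} that satisfies
\begin{equation}\label{above}
F(p_k)\succeq F(\bar p)\quad\mbox{for each }k\in\IN.
\end{equation}
\end{lemma}

\begin{proof}
We first show that $\langle\nabla h(p_k),v_k\rangle\le0$ for every $k$. If $p_k\notin\IB(\bar p,r)$, then $\nabla h(p_k)=0$. Otherwise, let $\gamma$ be the minimal geodesic from $p_k$ to $\bar p$. Quasi-convexity and \eqref{above} give $f_i(\gamma(s))\le f_i(\gamma(0))$ on $[0,1]$, so $\langle\nabla f_i(p_k),\gamma'(0)\rangle\le0$ for each $i$. By \eqref{gauss} and (A),
\[
\langle\nabla h(p_k),v_k\rangle=\frac{2}{r^2}\,\chi'\Bigl(\frac{u(p_k)}{r^2}\Bigr)\sum_{i\in I}\lambda_i^k\langle\nabla f_i(p_k),\gamma'(0)\rangle\le0.
\]

The Hessian of $h$ is continuous and has compact support. So there is $K>0$ such that $(h\circ\eta)''={\rm Hess}\,h(\eta',\eta')\le K\|\eta'\|^2$ along every geodesic $\eta$ of $M$. Taylor's formula along $\eta(t)=\exp_{p_k}(tv_k)$, followed by $t_k\le R$ and \eqref{descent}, yields
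\[
h(p_{k+1})-h(p_k)\le\frac K2\,t_k^2\|v_k\|^2\le\frac{KR}{\beta}\bigl(f_1(p_k)-f_1(p_{k+1})\bigr).
\]
Take $c:=KR/\beta$.
\end{proof}

\begin{corollary}\label{cluster}
If $\bar p$ is a cluster point of a sequence $\{p_k\}$ generated by Algorithm {\rm\ref{DA}}, and $F$ is quasi-convex around $\bar p$, then $p_k\to\bar p$.
\end{corollary}

\begin{proof}
By \eqref{descent} and \eqref{mono}, $f_i(p_k)\downarrow f_i(\bar p)$ for each $i$, so \eqref{above} holds. By Lemma \ref{key1} and \eqref{mono}, $h(p_k)+cf_1(p_k)\to cf_1(\bar p)$. Thus $h(p_k)\to0$, and $p_k\to\bar p$ by \eqref{hlow}.
\end{proof}

We now obtain \cite[Theorem 3.5]{WWL}, without its assumption that $\bar p$ is Pareto critical.

\begin{theorem}\label{local1}
Let $F$ be quasi-convex around $\bar p$, and let $\delta>0$. There exist $0<\bar\delta<\hat\delta<\delta/2$ such that the following holds whenever Algorithm {\rm\ref{DA}} generates a sequence with $p_0\in\IB(\bar p,\bar\delta)$ and $\lim_kF(p_k)\succeq F(\bar p)$.

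{\rm (i)} All $p_k$ lie in $\IB(\bar p,\hat\delta)$, and $\{p_k\}$ has a limit $p^*$.

{\rm (ii)} If $\inf_kt_k>0$, or if the Armijo step sizes are used, then $p^*$ is Pareto critical.
\end{theorem}

\begin{proof}
Take $0<\hat\delta<\min\{r,\delta/2\}$. The function $E:=h+c(f_1-f_1(\bar p))$ is continuous and vanishes at $\bar p$, so $E\le\hat\delta^2/r^2$ on some ball $\IB(\bar p,\bar\delta)$ with $0<\bar\delta<\hat\delta$. A sequence as in the statement satisfies \eqref{above}, since $\{F(p_k)\}$ is non-increasing. By Lemma \ref{key1},
\[
h(p_k)\le E(p_k)\le E(p_0)\le\hat\delta^2/r^2<1,
\]
so $p_k\in\IB(\bar p,\hat\delta)$ by \eqref{hlow}. This ball is compact and lies in $U$. Hence $\{p_k\}$ has a cluster point $p^*$ around which $F$ is quasi-convex, and Corollary \ref{cluster}, applied at $p^*$, gives (i). Assertion (ii) follows from Proposition \ref{basic}(ii).
\end{proof}

\section{Local linear convergence without quasi-convexity}

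Assumption (A) is not used in this section. Consider the merit function
\begin{equation}\label{phi}
\varphi(p):=\sup_{q\in M}\min_{i\in I}\bigl(f_i(p)-f_i(q)\bigr)\in[0,+\infty],
\end{equation}
whose zeros are exactly the weak Pareto optima. We assume the Kurdyka--{\L}ojasiewicz-like condition of \cite{WWL} at a point $\bar p$: for some $\alpha,r>0$,
\begin{equation}\label{KL}
\|v(p)\|^2\ge\alpha\varphi(p)\quad\mbox{for each }p\in\IB(\bar p,r).
\end{equation}
Directly from \eqref{phi},
\[
\varphi(p)\le\varphi(p')+\max_{i\in I}\bigl(f_i(p)-f_i(p')\bigr)\quad\mbox{for all }p,p'\in M.
\]
Since $\varphi(\bar p)<+\infty$ by \eqref{KL}, this shows that $\varphi$ is finite and continuous. Together with \eqref{descent}, it also gives
\begin{equation}\label{phidescent}
\varphi(p_k)-\varphi(p_{k+1})\ge\Delta_k\ge0\quad\mbox{for each }k\in\IN.
\end{equation}
Put $\underline t:=\inf_kt_k$ and
\begin{equation}\label{const}
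C:=\frac{2}{\beta\sqrt{\alpha(1-\sigma)}},\qquad
\theta:=\Bigl(1-\tfrac12\alpha\beta(1-\sigma)\underline t\Bigr)_+^{1/2}.
\end{equation}
Thus $\theta<1$ when $\underline t>0$. We read $\theta^0$ as $1$.

\begin{lemma}\label{key2}
Assume \eqref{KL}, and let $\{p_k\}$ be generated by Algorithm {\rm\ref{DA}}.

{\rm (i)} The function $G:=\min\{\dd(\cdot,\bar p),r\}+C\sqrt\varphi$ is non-increasing along $\{p_k\}$.

{\rm (ii)} If $p_k\in\IB(\bar p,r)$ for all $k\ge k_0$, then $\{p_k\}$ has a limit $p^*$, and
\begin{equation}\label{rate}
\dd^2(p_k,p^*)\le C^2\varphi(p_k)\le C^2\theta^{2(k-k_0)}\varphi(p_{k_0})\quad\mbox{for each }k\ge k_0.
\end{equation}
If in addition $\underline t>0$, then $p^*$ is a weak Pareto optimum.
\end{lemma}

\begin{proof}
Write $a_k:=\sqrt{\varphi(p_k)}$, which is non-increasing by \eqref{phidescent}. Suppose that $p_k\in\IB(\bar p,r)$. By \eqref{KL} and \eqref{phidescent},
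\begin{equation}\label{one}
\frac{\beta t_k}{2}\Bigl(\|v_k\|^2+\alpha(1-\sigma)a_k^2\Bigr)\le a_k^2-a_{k+1}^2\le2a_k(a_k-a_{k+1}).
\end{equation}
It follows that
\begin{equation}\label{two}
a_{k+1}\le\theta a_k\quad\mbox{and}\quad\dd(p_k,p_{k+1})\le t_k\|v_k\|\le C(a_k-a_{k+1}).
\end{equation}
For the first estimate, drop $\|v_k\|^2$ from \eqref{one}. For the second, the left side of \eqref{one} is at least $2a_kt_k\|v_k\|/C$ by the inequality $x^2+y^2\ge2xy$, and we divide by $2a_k$. (If $a_k=0$, then \eqref{one} forces $v_k=0$ and $a_{k+1}=0$.)

(i). The function $\min\{\dd(\cdot,\bar p),r\}$ is $1$-Lipschitz, so \eqref{two} gives $G(p_{k+1})\le G(p_k)$ when $p_k\in\IB(\bar p,r)$. Otherwise, $G(p_{k+1})\le r+Ca_{k+1}\le r+Ca_k=G(p_k)$.

(ii). Summing the second estimate in \eqref{two} gives $\dd(p_k,p_l)\le C(a_k-a_l)$ for $l\ge k\ge k_0$. As $\{a_k\}$ converges, $\{p_k\}$ is a Cauchy sequence, and its limit satisfies $\dd(p_k,p^*)\le Ca_k$. The first estimate in \eqref{two} completes \eqref{rate}. If $\underline t>0$, then $\varphi(p^*)=\lim_ka_k^2=0$.
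\end{proof}

\begin{theorem}\label{local2}
Let $\bar p$ be a weak Pareto optimum at which \eqref{KL} holds. There exists $\delta>0$ such that every sequence generated by Algorithm {\rm\ref{DA}} from a point $p_0\in\IB(\bar p,\delta)$ lies in $\IB(\bar p,r)$, has a limit $p^*$, and satisfies
\begin{equation}\label{rate0}
\dd^2(p_k,p^*)\le C^2\varphi(p_k)\le C^2\theta^{2k}\varphi(p_0)\quad\mbox{for each }k\in\IN.
\end{equation}
If $\underline t>0$, then the convergence is linear and $p^*$ is a weak Pareto optimum.
\end{theorem}

\begin{proof}
Since $G$ is continuous and $G(\bar p)=0$, we have $G<r$ on some ball $\IB(\bar p,\delta)$. By Lemma \ref{key2}(i), $G(p_k)\le G(p_0)<r$, so $\dd(p_k,\bar p)<r$ for all $k$. Apply Lemma \ref{key2}(ii) with $k_0=0$.
\end{proof}

\begin{remark}
In \cite[Theorem 4.1]{WWL}, it is assumed that $\underline t>0$, and \eqref{rate0} is stated with $\theta$ and $C^2$ replaced by
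\[
\rho:=\Bigl(1-\tfrac12\alpha\beta(1-\sqrt\sigma)^2\underline t\Bigr)^{1/2}\quad\mbox{and}\quad\mu:=\frac{2R}{(1-\rho)^2\beta}.
\]
Theorem \ref{local2} contains that statement. Indeed, whenever $\rho$ is defined, the inequality $(1-\sqrt\sigma)^2\le1-\sigma$ gives $\theta\le\rho$. It also gives $(1-\rho)^2\le1-\rho^2\le\frac12\alpha\beta(1-\sigma)R$, whence $C^2\le\mu$. Unlike $\mu$, the constant $C^2$ does not depend on the step sizes.
\end{remark}

\section{Global convergence}

The following theorem contains \cite[Theorem 5.1]{WWL}. Neither Pareto criticality nor weak Pareto optimality of $\bar p$ is assumed.

\begin{theorem}\label{global}
Let $\bar p$ be a cluster point of a sequence $\{p_k\}$ generated by Algorithm {\rm\ref{DA}}.

{\rm (i)} If {\rm (A)} holds and $F$ is quasi-convex around $\bar p$, then $p_k\to\bar p$.

{\rm (ii)} If \eqref{KL} holds for some $\alpha,r>0$, then $p_k\to\bar p$. If moreover $\inf_kt_k>0$, then $\bar p$ is a weak Pareto optimum and the convergence is linear: $\dd(p_k,\bar p)=O(\theta^k)$, where $\theta<1$ is given by \eqref{const}.
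\end{theorem}

\begin{proof}
Assertion (i) is Corollary \ref{cluster}. For (ii), both $\sqrt\varphi$ and $G$ are continuous and non-increasing along $\{p_k\}$. Applying \eqref{mono} to each, we obtain
\[
\min\{\dd(p_k,\bar p),r\}=G(p_k)-C\sqrt{\varphi(p_k)}\longrightarrow G(\bar p)-C\sqrt{\varphi(\bar p)}=0.
\]
Thus $p_k\to\bar p$. In particular, $p_k\in\IB(\bar p,r)$ for all large $k$, and Lemma \ref{key2}(ii) gives the remaining claims.
\end{proof}

\begin{remark}
As in \cite[Theorem 5.1]{WWL}, the existence of a cluster point is a hypothesis. By \eqref{descent}, it holds if the set $\{p\in M:F(p)\preceq F(p_0)\}$ is bounded. Quasi-convexity and a lower curvature bound do not suffice, so \cite[Lemma 5.2(b)]{WWL} needs a further assumption: for $F(x)=x$ on $\IR$, the admissible choices $v_k=-1$ and $t_k=1$ give $p_k=p_0-k$.
\end{remark}

\end{document}
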